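# Finding the Best Invariant Predictor via Causal Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph surgery uses a causal graph to find predictors that are unaffected by shifts in specified mechanisms. When hidden confounders make the desired predictor unidentifiable, existing algorithms search for a substitute among exponentially many causal queries. We show that this search can be replaced by one explicit formula, which multiplies and divides identifiable queries. The formula is exactly invariant, however strong the confounding is. Simultaneously for every pattern of confounding strengths, it approximates the desired predictor as well in the worst case as any invariant function of the training distribution, up to a factor depending only on the number of variables. The optimal error is given by a graphical criterion. Under weak confounding, the formula can be built to any inverse-polynomial precision in polynomial time without losing exact invariance. In contrast, the best graph surgery estimator is NP-hard to approximate, and it can be almost useless when our predictor is almost perfect.

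## 1 INTRODUCTION

A predictor trained in one environment may fail in another because some of the mechanisms that generate the data have changed. If a causal graph indicates which mechanisms can change, one can look for a predictor that comes out the same whichever environment supplies the training data.

Early methods condition on features that separate the target from the source of the shift [13, 15]. Without hidden confounders, [10, 12] study when such a choice is worst-case optimal. Subbaswamy, Schulam and Saria [19] allow hidden confounders and predict from an interventional distribution in which the unstable mechanisms have been removed. The natural choice uses all features, but it is often unidentifiable. They therefore search exhaustively for an identifiable replacement, called a *graph surgery estimator*.

Lee, Rahman and Kocaoglu [11] connect this search to dormant independence [18]. Their polynomial-time greedy algorithm, ID4IP, finds some surgery estimator whenever one exists, but has no guarantee on its quality. They leave three questions open: completeness, approximation guarantees for greedy search, and invariant prediction under weak confounding. Behind all three is the question of whether there is a best invariant predictor, and whether it can be found efficiently.

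$$S\to m\to W_1,\qquad Y\to W_1,\quad Y\to W_2,\quad Y\to W_3,\qquad W_1\leftrightarrow W_2\leftrightarrow W_3\leftrightarrow m$$

*Figure 1: A disease $Y$, three tests $W_i$, and a medication $m$ whose prescription policy depends on the hospital $S$.*

In Figure 1, no surgery estimator conditions on all three tests. Without $do(m)$ there is an open path from $S$ to $Y$, and with $do(m)$ the query is unidentifiable. A test must be discarded even if the confounders turn out to have no effect. However, the predictor

$$\hat f(y\mid m,w_1,w_2,w_3)\ \propto\ P(y)\,\frac{P(w_1,w_2\mid y,m)\,P(w_2,w_3\mid y)}{P(w_2\mid y)} \tag{1}$$

uses every test and is the same in every hospital. If confounders change each test's probabilities by a factor of at most $1\pm\gamma$, it is within $O(\gamma^3)$ of $P(y\mid do(m),w_1,w_2,w_3)$. No invariant method achieves a better order.

We prove that such a formula exists for every graph. Our contributions are the following.

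1. We define the *product surgery estimator* and show that it is rate-optimal among **all** invariant learners, for all patterns of confounding strength at once (Theorem 3.4). Competing learners may be arbitrary functions and may know the strengths. Ours does not know them.
2. We prove completeness. If any invariant learner recovers the desired predictor whenever a given set of confounders is inactive, then so does ours (Theorem 3.5).
3. We show that, unless P = NP, no polynomial-time search over surgery estimators has a useful approximation guarantee (Theorem 3.6). Our estimator has an exactly invariant polynomial-time approximation under weak confounding (Theorem 4.1).

Several ingredients come from earlier work. Möbius inversion of log-marginals underlies the cluster variation method [9] and the graphical factorization of [1]. We apply it to interventional distributions and group the terms by the intrinsic sets of [14]. Our lower bound builds on the parity constructions of [4, 5, 17], and our convergence estimate adapts Dobrushin's induction [3]. Our measures of strength follow [8, 16]. The sensitivity bounds of [2, 8] concern a confounded treatment–outcome pair, and [7] bounds deployment risk by optimizing over compatible causal models. These works do not determine what invariant learners can achieve.

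## 2 BACKGROUND

Let $G$ be an acyclic causal graph with directed and bidirected edges on a set $V$ of $n$ observed variables. Each variable has a finite state space with at least two states. For $A\subseteq V$, let $G_A$ be the induced subgraph and let $\bar A=A\cup Pa(A)$. The *heads* $H(A)$ are the members of $A$ with no child in $A$. Summing over a set of variables means summing over their values.

**Definition 2.1 (Model and shift).** A *model* has independent finite-valued latent variables $U_e$, one for each bidirected edge $e$. It also has strictly positive mechanisms $P(v\mid pa_v,u)$, where the mechanism of $v$ uses only the latents on edges at $v$. The *mutable* variables $M=Ch(S)$ are the children of the selection variable. Two models are *related by a shift* if they differ only in the mechanisms of $M$.

The c-factor [20] of $A\subseteq V$ is
$$Q[A]=\mathbb E_U\prod_{v\in A}P(v\mid pa_v,U)=P(A\mid do(V\setminus A)).$$
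Thus $Q[\emptyset]=1$, and $Q[V]$ is the observational distribution. The following properties are immediate.

- **(Q1)** $Q[A]$ depends only on the values of $\bar A$.
- **(Q2)** $Q[A]$ factorizes over the C-components (bidirected-connected components) of $G_A$.
- **(Q3)** $\sum_J Q[A]=Q[A\setminus J]$ for $J\subseteq H(A)$.
- **(Q4)** Shifts leave $Q[A]$ unchanged if $A\cap M=\emptyset$.

**Definition 2.2 (Invariant learner).** A *predictor* of a nonempty set $Y$ assigns a distribution on $Y$ to every value of the other variables. A *learner* is any map from observational distributions to predictors. It is *invariant on a class of models* if it returns the same predictor for any two models in the class that are related by a shift. It is *invariant* if this holds on the class of all models.

**Definition 2.3 (Graph surgery estimator [11, 19]).** This is an identifiable query $P(Y\mid do(X'),W')\ne P(Y)$ such that $W'$ d-separates $Y$ from $S$ once the edges into $X'$ are removed.

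Every surgery estimator is an invariant learner. The estimator (1) shows that there are others.

**Definition 2.4 (Cluster and MACS).** A *cluster* is a nonempty set $C$ such that $G_C$ is bidirected-connected. Its *maximum ancestral confounded set* (MACS) $T_C$ is the union of all clusters $F\supseteq C$ with $H(F)\subseteq C$. We call $C$ *safe* if $T_C\cap M=\emptyset$, and *unsafe* otherwise. Let $M^*=\{v:\{v\}\text{ is unsafe}\}$, which contains $M$.

For a single target, ID4IP fails when $Y\in M^*$. In Figure 1, the only unsafe cluster not containing $m$ is $\{W_1,W_2,W_3\}$.

**Lemma 2.5.** *Let $C$ and $C'$ be clusters.*

1. *The procedure Find-MACS-on-set computes $T_C$ in polynomial time, and $Q[T_C]$ is identifiable [18, 20].*
2. *If $C\subseteq C'$, then $T_C\subseteq T_{C'}$.*
3. *$T_{C'}=T_C$ if and only if $H(T_C)\subseteq C'\subseteq T_C$.*
4. *If $C$ is safe, then $T_C\cap M^*=\emptyset$.*

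**Definition 2.6 (Desired predictor).** Fix disjoint sets $Y,W,X$ with $M\subseteq X\subseteq M^*$. Let $D$ be the set of ancestors of $Y\cup W$ in $G_{V\setminus X}$, including $Y\cup W$, and let $Z=D\setminus(Y\cup W)$. The *desired predictor* is
$$f^*=P(Y\mid do(X),W)\ \propto\ \sum_Z Q[D].$$
The *error* of a predictor is its total variation distance from $f^*$, maximized over the values of the variables outside $Y$.

We do not assume that $f^*$ is identifiable. Taking $X=M$ and all remaining features as $W$ gives the full query considered in [19]. Taking $W=\emptyset$ gives a causal effect.

**Definition 2.7 (Confounding profile).** A *profile* consists of numbers $\gamma_v\in(0,1/2]$ for the variables and $\delta_e\in(0,1]$ for the bidirected edges. A model *obeys* the profile if there are positive conditional distributions $p_v(v\mid pa_v)$, and a value $0$ of each latent, such that always
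$$\left|\frac{P(v\mid pa_v,u)}{p_v(v\mid pa_v)}-1\right|\le\gamma_v,\qquad P(U_e\ne0)\le\delta_e .$$

The first condition limits the effect of confounders on a mechanism, in the spirit of [16]. The second holds if $U_e$ has entropy at most $\delta_e$ nats, the notion of weakness used in [8]. Dependence on observed parents is unrestricted.

## 3 FINDING THE BEST INVARIANT PREDICTOR

We first define the estimator and state its guarantees. We then compare it with surgery estimators and give the algorithm. All proofs are in Appendix A.

**Definition 3.1 (Product surgery estimator).** Let $\mathcal T_k$ be the collection of distinct sets $T_C$, where $C\subseteq D$ is a safe cluster with $|C|\le k$. Define
$$\Phi_T=\prod_{J\subseteq H(T)}\Big(\sum_J Q[T]\Big)^{(-1)^{|J|}},\qquad \hat Q_k=\prod_{T\in\mathcal T_k}\Phi_T,\qquad \hat f_k\propto\sum_Z\hat Q_k ,$$
where $\hat f_k$ is normalized over $Y$. The *product surgery estimator* is $\hat f=\hat f_n$, and we write $\hat Q=\hat Q_n$.

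In Figure 1, $\mathcal T_n$ consists of four singletons and the pairs $\{W_1,W_2\}$ and $\{W_2,W_3\}$. The result is (1). To see what the formula retains in general, define the *interaction* of a set $C$ by
$$K_C=\sum_{B\subseteq C}(-1)^{|C\setminus B|}\log Q[B],\qquad\text{so that}\qquad \log Q[A]=\sum_{C\subseteq A}K_C. \tag{2}$$
An individual $K_C$ need not be identifiable, even for a safe cluster. The sum over all safe clusters is.

**Theorem 3.2 (Soundness).** *Every $\hat f_k$ is an invariant learner. Moreover,*
$$\log\hat Q=\sum_{\text{safe clusters }C\subseteq D}K_C. \tag{3}$$

The error therefore comes from unsafe clusters. The next definition describes how they reach the target.

**Definition 3.3 (Chain).** A *chain* is a sequence $C_1,\dots,C_\ell$ of pairwise disjoint clusters in $D$ such that

1. $\bar C_1$ meets $Y$;
2. $\bar C_i\cap\bar C_{i+1}$ meets $Z$ for every $i<\ell$;
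3. $C_\ell$ is unsafe.

A singleton has weight $w(C)=1$. A larger cluster has weight
$$w(C)=\prod_{v\in C}\gamma_v\ \cdot\ \max_\tau\prod_{e\in\tau}\delta_e,$$
where $\tau$ ranges over the bidirected spanning trees of $G_C$. Let $\rho$ be the maximum of $\prod_i w(C_i)$ over all chains, with $\rho=0$ if there is no chain.

When all features are used, $Z$ is empty and a chain is a single unsafe cluster containing a target or a child of one. In Figure 1, $\rho=\gamma_{W_1}\gamma_{W_2}\gamma_{W_3}\delta_{W_1W_2}\delta_{W_2W_3}$.

**Theorem 3.4 (Simultaneous optimality).** *There is a constant $c_n$, depending only on $n$, such that the following hold for every graph, desired predictor and profile.*

*(a) In every model obeying the profile, $\hat f$ has error at most $c_n\rho$.*

*(b) Every learner that is invariant on the models obeying the profile has worst-case error at least $\rho/2$ over these models. Any rule that chooses among the outputs of $N$ such learners has worst-case error at least $\rho/(2N)$.*

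The competitor in (b) may be designed for the profile, and it only has to be invariant when the profile is correct. The estimator $\hat f$ uses no profile and is always invariant. Weak confounding is needed only for its accuracy.

Theorem 3.4 also settles what weak confounding can do for exact invariance. If $Y$ meets $M^*$, then $\rho=1$, so every invariant learner has worst-case error at least $1/2$, however weak the confounders are. Otherwise we may take $X=M^*$. Then $D$ contains no unsafe singleton, and the error of $\hat f$ is at most $c_n(\max\gamma_v)^2\max\delta_e$.

The next result places no bound on strengths. Let $G'$ be obtained from $G$ by deleting bidirected edges. A model is *confounded only along $G'$* if the latent of each deleted edge is constant or affects at most one mechanism. Safety and invariance are still defined with respect to $G$.

**Theorem 3.5 (Completeness).** *The following are equivalent.*

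1. *No chain has all its clusters bidirected-connected in $G'$.*
2. *$\hat f=f^*$ in every model confounded only along $G'$.*
3. *Some invariant learner returns $f^*$ in every model confounded only along $G'$.*

In particular, $\hat f=f^*$ whenever $f^*$ is identifiable.

It is not automatic that one learner can serve every $G'$, and without invariance it is false. Consider $m\to z\to Y$ with $m\leftrightarrow Y\leftrightarrow z$. Deleting either bidirected edge makes $P(Y\mid do(m))$ identifiable. Yet the two smaller graphs can generate the same observational distribution with different effects (see Section A.3).

### 3.1 RELATIONSHIPS WITH GRAPH SURGERY ESTIMATORS

A graph has at most $3^n$ surgery estimators. The lower bound in Theorem 3.4 therefore also applies, up to a constant, to any data-driven search among them. Such a search can be much worse than $\hat f$, and it is computationally hard as well.

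For a uniform binary target, the *accuracy* of a predictor is the probability that its most likely label is correct. Its *advantage* is its accuracy minus $1/2$.

**Theorem 3.6.** *Fix $\eta>0$. Given a graph and an explicit model, it is NP-hard to find a surgery estimator whose advantage is within a factor $n^{1/2-\eta}$ of the best one. This holds on instances where $\hat f_1$ has accuracy $0.99$ in every environment. On some such instances, every surgery estimator has accuracy $1/2+O(n^{-1/2})$.*

Here the graph is known. The hardness result of [6] concerns a different problem, namely discovering invariant linear predictors from several environments.

### 3.2 ALGORITHM DETAILS

The algorithm uses the same two subroutines as ID4IP. It evaluates no validation losses and makes no selection.

> **Algorithm 1: ProductSurgery**$(G,S,Y,X,W,k)$
>
> 1. Compute $D$ and $Z$, and set $\mathcal T=\emptyset$.
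> 2. List the clusters $C\subseteq D$ with $|C|\le k$, growing them one vertex at a time.
> 3. For each $C$, compute $T=$ **Find-MACS-on-set**$(G,C)$. If $S\notin Pa(T)$, add $T$ to $\mathcal T$.
> 4. For each distinct $T\in\mathcal T$, obtain $Q[T]$ from the **ID** algorithm and form $\Phi_T$.
> 5. Return $\sum_Z\prod_{T\in\mathcal T}\Phi_T$, normalized over $Y$.

## 4 COMPLEXITY ANALYSIS

As in [11], we measure the cost of constructing the estimator, counting calls to ID. Let $\Delta\ge1$ bound the number of bidirected edges at any variable. Directed degrees and the sizes of C-components are unrestricted. For a profile, put
$$\gamma=\max_v\gamma_v,\qquad \delta=\max_e\delta_e,\qquad \beta=\gamma\min\{1,4\Delta\sqrt\delta\}.$$

**Theorem 4.1 (Polynomial time).** *Let $0<\varepsilon<1$ and $k=\lceil\log(n/\varepsilon)/\log(6\Delta)\rceil$. Algorithm 1 makes at most $6\Delta n^2/\varepsilon$ calls to each subroutine and does polynomial additional work. Its output $\hat f_k$ has at most $6\Delta n^2/\varepsilon$ factors and is invariant on all models. In every model obeying a profile with $\beta\le1/(90\Delta^2)$, it is within total variation distance $\varepsilon$ of $\hat f$.*

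When all features are used, the dependence on $n$ in Theorem 3.4 can also be removed.

**Theorem 4.2 (Rate independent of the graph size).** *Suppose that $Z=\emptyset$, all $\gamma_v=\gamma\le1/(15\Delta)$ and all $\delta_e=1$. Suppose that the smallest unsafe cluster $C\subseteq D$ with $\bar C\cap Y\ne\emptyset$ has size $h\ge2$. Then every invariant learner has worst-case error at least $\gamma^h/2$, while in every model obeying the profile,*
$$|\log\hat f-\log f^*|\le2\,|Y\cup Ch(Y)|\,(15\Delta\gamma)^h .$$

The right side also bounds the error of $\hat f$, and the difference between the log-losses of $\hat f$ and $f^*$ in every environment.

## 5 CONCLUSION

Among invariant learners, one explicit estimator approximates the post-surgery predictor at the optimal rate for every pattern of confounding. It combines the identifiable pieces that earlier algorithms choose between, and so avoids an NP-hard search.

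The results have three limits. Optimality concerns approximation of the desired predictor, which need not minimize worst-case risk over environments. We have not optimized $c_n$. Finally, as in [11], polynomial time refers to constructing the formula, and estimating its factors can be costly when a MACS is large.

## A PROOFS

### A.1 THE MACS AND SOUNDNESS

**Proof of Lemma 2.5.** Call a cluster $F\supseteq C$ with $H(F)\subseteq C$ a *candidate* for $C$. The condition on heads says that every vertex of $F$ has a directed path to $C$ inside $F$. A union of candidates is a candidate, so $T_C$ is the largest one.

(1) Start from $A=V$. Alternately replace $A$ by the ancestors of $C$ in $G_A$ and by the C-component of $G_A$ that contains $C$. Every candidate survives both steps, and the final set is a candidate. Hence the final set is $T_C$.

After a step of the first kind, (Q3) gives the new c-factor. For a step of the second kind, from $A$ to $A'$, fix a topological order. By (Q2),
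$$Q[A']=\prod_{v\in A'}Q[A_{\le v}]/Q[A_{<v}],$$
and by (Q3) each c-factor on the right is a marginal of $Q[A]$.

(2) The set $T_C\cup C'$ is a candidate for $C'$.

(3) Necessity follows from the definition. Conversely, suppose $H(T_C)\subseteq C'\subseteq T_C$. Then $T_C$ is a candidate for $C'$, so $T_C\subseteq T_{C'}$. Every head of $T_{C'}$ lies in $C'\subseteq T_C$. It is therefore a head of $T_C$ and lies in $C$. Thus $T_{C'}$ is a candidate for $C$, and $T_{C'}\subseteq T_C$.

(4) By (3), the MACS of $T_C$ is $T_C$. By (2), $T_{\{v\}}\subseteq T_C$ for every $v\in T_C$. ∎

**Proof of Theorem 3.2.** For $T\in\mathcal T_k$, the c-factor $Q[T]$ is identifiable by Lemma 2.5(1) and unchanged by shifts by (Q4). Hence $\hat f_k$ is an invariant learner.

Suppose that $C$ splits into nonempty parts $C',C''$ with no bidirected edge between them. Then $\log Q[B]=\log Q[B\cap C']+\log Q[B\cap C'']$ for all $B\subseteq C$. Both summands have alternating sum zero, so $K_C=0$. Thus only clusters contribute to (2).

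By (Q3), (2) and Lemma 2.5(3),
$$\log\Phi_T=\sum_{J\subseteq H(T)}(-1)^{|J|}\sum_{C\subseteq T\setminus J}K_C=\sum_{H(T)\subseteq C\subseteq T}K_C=\sum_{\text{clusters }C:\ T_C=T}K_C. \tag{4}$$
If $C\subseteq D$ is safe, then $T_C$ avoids $X$ by Lemma 2.5(4). Its vertices are then ancestors of $C$ in $G_{V\setminus X}$, so $T_C\subseteq D$. Summing (4) over $\mathcal T_n$ gives (3). ∎

### A.2 THE UPPER BOUND

**Lemma A.1.** *Condition 1 of Theorem 3.5 implies condition 2.*

*Proof.* Let $D_1,\dots,D_r$ be the C-components of $G'_D$. Property (Q2) holds for $G'$, so for $C\subseteq D$ we have $K_C=0$ unless $C$ lies within one $D_j$. Hence
$$Q[D]=\prod_jQ[D_j],\qquad \hat Q=\prod_j R_j,\qquad\text{where }\ \log R_j=\sum_{\text{safe }C\subseteq D_j}K_C .$$
Both $Q[D_j]$ and $R_j$ depend only on $\bar D_j$.

Call $D_j$ *linked* if it ends a sequence of distinct components that satisfies conditions 1 and 2 of Definition 3.3. By assumption, every linked component is safe. By Lemma 2.5(2), so are its subclusters, which gives $R_j=Q[D_j]$.

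The factors of unlinked components involve no variable of $Y$, and they share no variable of $Z$ with the factors of linked components. After summation over $Z$, they contribute a multiplier independent of $Y$. It cancels on normalization, in both $\hat f$ and $f^*$. ∎

**Proof of Theorem 3.4(a).** We interpolate between the given model and models to which Lemma A.1 applies.

Let $E$ be the set of bidirected edges, and write $P(v\mid pa_v,u)=p_v(1+r_v)$ with $|r_v|\le\gamma_v$. For $t\in[0,1]^{V\cup E}$, define a model as follows. The mechanism of $v$ is $p_v(1+t_vr_v)$. The latent $U_e$ follows its original law with probability $t_e$, and equals $0$ otherwise. The c-factors are
$$Q_t[A]=\Big(\prod_{v\in A}p_v\Big)\Xi_A(t),\qquad \Xi_A(t)=\mathbb E_t\prod_{v\in A}(1+t_vr_v).$$

For $B\subseteq V\cup E$, let $\partial_B$ differentiate once in each coordinate of $B$, and put
$$\omega(B)=\prod_{v\in B\cap V}\gamma_v\prod_{e\in B\cap E}\delta_e.$$
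Call a smooth function $F$ on the cube *$c$-tame* if $1/c\le F\le c$ and $|\partial_BF|\le c\,\omega(B)$ for all $B$.

We have $2^{-n}\le\Xi_A\le2^n$. Differentiating in $t_v$ replaces a factor by $r_v$ or gives zero. Differentiating in $t_e$ replaces the law of $U_e$ by a signed measure of total mass at most $2\delta_e$ in absolute value. Thus every $\Xi_A$ is tame, with a constant depending only on $n$.

Convex combinations of $c$-tame functions, with weights independent of $t$, are $c$-tame. Products and reciprocals are tame with constants depending only on $c$ and $n$. Indeed, the product and chain rules express $\partial_B$ as a sum over partitions of $B$, and $\omega$ is multiplicative over partitions.

By (2) and (3), each of $Q_t[D]$ and the corresponding $\hat Q$ has the form $gF(t)$, where $g>0$ does not depend on $t$ and $F$ is tame. Its normalized marginal is
$$\frac{\sum_ZgF}{\sum_{Y,Z}gF}=\frac{\sum_Zg}{\sum_{Y,Z}g}\cdot\frac{\sum_ZgF\big/\sum_Zg}{\sum_{Y,Z}gF\big/\sum_{Y,Z}g}.$$
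This is a probability vector independent of $t$, multiplied by tame functions. Fix the feature values, and let $d(t)$ be the vector $\hat f-f^*$ in the model indexed by $t$. It follows that $\|\partial_Bd\|_1\le c\,\omega(B)$, with $c$ depending only on $n$.

Let $\mathbf 1_B$ be the indicator vector of $B$. Inclusion–exclusion gives
$$d(\mathbf 1)=\sum_Bd_B,\qquad d_B=\sum_{B'\subseteq B}(-1)^{|B\setminus B'|}d(\mathbf 1_{B'})=\int_{[0,1]^B}\partial_Bd ,$$
where coordinates outside $B$ are set to zero in the integral. Hence $\|d_B\|_1\le c\,\omega(B)$.

Let $G^B$ retain a bidirected edge exactly when the edge and both its endpoints belong to $B$. For every $B'\subseteq B$, the model at $\mathbf 1_{B'}$ is confounded only along $G^B$. There are two cases.

- If no chain has all its clusters connected in $G^B$, then $d_B=0$ by Lemma A.1.
- Otherwise, $B$ contains the vertices and a spanning tree of every non-singleton cluster of some chain. These clusters are disjoint, so $\omega(B)\le\rho$.

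Summing over $B$ proves the bound. ∎

### A.3 THE LOWER BOUND

For each $v$, choose a positive distribution $\pi_v$ on its states and a $\pm1$-valued function $\chi_v$ with mean zero under $\pi_v$. Write $\pi_A$ and $\chi_A$ for the products over $A$.

A *term* consists of a cluster $F$, a bidirected spanning tree $\tau$ of $G_F$, a set $A$ with $H(F)\subseteq A\subseteq\bar F$, and real coefficients $(a_v)_{v\in F}$. Its *amplitude* is $\alpha=\prod_{v\in F}a_v\prod_{e\in\tau}\delta_e$.

**Lemma A.2.** *Take finitely many terms, indexed by $j$, such that $\sum_{j:v\in F_j}|a_{j,v}|<1$ for every $v$. There is a model in which, for all $B\subseteq V$,*
$$Q[B]=\pi_B\sum_{\mathcal J}\prod_{j\in\mathcal J}\alpha_j\chi_{A_j}. \tag{5}$$
*Here $\mathcal J$ ranges over the families of terms, including the empty family, whose clusters are pairwise disjoint and contained in $B$.*

*Proof.* Every element of the symmetric difference $A_j\triangle F_j$ has a child in $F_j$. Assign it to one such child, and let $O_{j,v}$ be the set assigned to $v$. Then $\prod_{v\in F_j}\chi_v\chi_{O_{j,v}}=\chi_{A_j}$.

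Let $U_e=(U_{e,j})_j$ be the zero vector with probability $1-\delta_e$, and a vector of independent fair signs otherwise. Define
$$P(v\mid pa_v,U)=\pi_v\Big(1+\sum_{j:v\in F_j}a_{j,v}\,\chi_v\chi_{O_{j,v}}\prod_{e\in\tau_j,\ e\ni v}U_{e,j}\Big). \tag{6}$$
This is positive, and it sums to one because $\chi_v$ has mean zero.

Expand the product over $v\in B$, so that each vertex selects at most one term. If the vertices selecting $j$ form a nonempty proper subset of $F_j$, then some $U_{e,j}$ occurs exactly once and the expectation vanishes. The remaining selections are the families in (5). In each of them, every tree edge contributes $\mathbb E\,U_{e,j}^2=\delta_e$. ∎

For the example after Theorem 3.5, use one term with $A=\{m,Y\}$ and with $F=\{m,Y\}$ or $F=\{z,Y\}$. At equal nonzero amplitudes the observational distributions agree, but $m$ affects $Y$ only in the second model.

The next lemma arranges terms along a chain so that their product survives summation over $Z$.

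**Lemma A.3.** *For every chain there are disjoint clusters $B_1,\dots,B_r\subseteq D$, each a singleton or a member of the chain, with $B_1$ unsafe. There are also sets $A_i$ with $H(B_i)\subseteq A_i\subseteq\bar B_i$ such that:*

*(i) each $z\in Z$ belongs to either zero or two of the $A_i$;*

*(ii) joining $i$ and $j$ whenever $A_i\cap A_j$ meets $Z$ gives a connected graph;*

*(iii) some $y\in Y$ belongs to exactly one $A_i$.*

*Proof.* Choose $z_i\in\bar C_i\cap\bar C_{i+1}\cap Z$. If $z_i=z_j$ with $i<j$, delete $C_{i+1},\dots,C_j$. We may thus assume that the $z_i$ are distinct. Partition $D$ into *blocks*: the remaining clusters of the chain, and singletons.

We maintain a connected multigraph $\Gamma$ on some of the blocks. Its edges have distinct labels from $Z$, and an edge labeled $z$ joins distinct blocks $B,B'$ with $z\in\bar B\cap\bar B'$. Initially $\Gamma$ is the path given by the chain.

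Suppose that a block $B$ of $\Gamma$ has a head $z\in Z$ that labels no edge at $B$. We make one of two changes.

- Suppose that $z$ labels no edge at all. By the definition of $D$ and $Z$, it has a child in $D$. Since $z$ is a head of $B$, this child lies in another block $B'$. Add $B'$ if necessary, and add an edge $BB'$ labeled $z$.
- Suppose that $z$ labels an edge $B'B''$. After deleting that edge, $B$ is still connected to one of its endpoints, say $B'$. Insert the edge $BB''$ with label $z$.

Both changes keep $\Gamma$ connected. The edge labeled $z$ is now incident to the block containing $z$, so it is never moved again. The process therefore stops.

Let $B_1,\dots,B_r$ be the blocks of $\Gamma$, with $B_1=C_\ell$. Let $A_i$ consist of $H(B_i)$ and the labels of the edges at $B_i$. Then (i) and (ii) hold. Finally, choose $y\in Y\cap\bar C_1$. It belongs to at most one $A_i$. If it belongs to none, add it to the set associated with $C_1$. ∎

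**Proof of Theorem 3.4(b).** Assume $\rho>0$, apply Lemma A.3 to a chain of weight $\rho$, and fix $0<\theta<1$. We construct models indexed by $s,t\in[-1,1]$. Varying $s$ will change $f^*$. Varying $t$ will be a shift that imitates a small change in $s$.

*Main terms.* For each $i$, use the cluster $B_i$, the set $A_i$ and a spanning tree of maximum weight. Use the coefficient $\theta$ for a singleton and the coefficients $\theta\gamma_v$ otherwise. The amplitudes are $\alpha_i=\theta^{|B_i|}w(B_i)$. Now multiply one coefficient of the first term by $s$, so that its amplitude becomes $s\alpha_1$.

*Auxiliary terms.* Let $T=T_{B_1}$, choose $m\in T\cap M$, and put $I=\{i\ne1:B_i\cap T\ne\emptyset\}$. For each $J\subseteq I$, let
$$F_J=T\cup\bigcup_{i\in J}B_i,$$
and let $A_J$ be the symmetric difference of the sets $A_i$ with $i\in J\cup\{1\}$. Then $F_J$ is a cluster and $A_J\subseteq\bar F_J$.

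Since $H(T)\subseteq B_1$, a head of $F_J$ lies in exactly one $B_i$ with $i\in J\cup\{1\}$. It is a head of that block, and it is neither a member nor a parent of the others. Hence it lies in $A_J$, and $(F_J,A_J)$ defines a term with any spanning tree.

Give this term the amplitude $\eta t\,\alpha_1\prod_{i\in J}\alpha_i$, with $t$ entering only through the coefficient of $m$. Since all $\delta_e>0$, all auxiliary coefficients can be chosen to tend to zero as $\eta\to0$.

*The profile is obeyed.* Take $p_v=\pi_v$, unless $\{v\}$ is one of the $B_i$. In that case include its main term, which involves no latent, in $p_v$. By (6), the relative deviation of the mechanism from $p_v$ is at most $\theta\gamma_v+o(1)$ as $\eta\to0$, uniformly in $s$ and $t$. Fix $\eta>0$ small enough that Lemma A.2 applies and all these models obey the profile.

*The learner cannot respond to $s$.* A family in (5) contains at most one auxiliary term. An auxiliary term can be accompanied by exactly those main terms with $i\notin I\cup\{1\}$. Summing over $J$, the observational distribution is
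$$P_{s,t}=\pi_V\big(1+(s+\eta t)\alpha_1\chi_{A_1}\big)\prod_{i\ne1}(1+\alpha_i\chi_{A_i}).$$
Changing $t$ changes only the mechanism of $m$. A learner $\mathcal A$ that is invariant on these models therefore satisfies
$$\mathcal A(P_{s,0})=\mathcal A(P_{s,t})=\mathcal A(P_{s+\eta t,0})$$
whenever $|s+\eta t|\le1$. Hence $\mathcal A(P_{s,0})$ is constant on $s\in[-1,1]$.

*The desired predictor does respond to $s$.* Every auxiliary term contains $m\notin D$, so $Q[D]$ involves only main terms. By Lemma A.3(i) and (ii), only the empty family and the full family survive summation over $Z$. Let $A$ be the symmetric difference of all the $A_i$. By (iii), $A$ meets $Y$, so
$$f^*_s=\pi_Y(1+s\alpha\chi_A),\qquad \alpha=\prod_i\alpha_i\ge\theta^n\rho .$$
The total variation distance between $f_s^*$ and $f_{s'}^*$ is $\alpha|s-s'|/2$ at every feature value.

Take $N+1$ equally spaced values of $s$ from $-1$ to $1$. A rule choosing among $N$ invariant learners returns the same predictor at two of them. Its error at one of the two is at least $\alpha/(2N)$. Letting $\theta\to1$ completes the proof. ∎

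**Proof of Theorem 3.5.** Lemma A.1 gives $1\Rightarrow2$, and Theorem 3.2 gives $2\Rightarrow3$.

Suppose that condition 1 fails. Apply the preceding construction, with any profile, to a chain whose clusters are connected in $G'$. Choose the trees of the main terms inside $G'$. At $t=0$, deleting the auxiliary terms changes neither the observational distribution nor $f^*$, and it leaves a model confounded only along $G'$. In these models $f^*$ varies with $s$, while the output of every invariant learner is constant. Hence condition 3 fails. ∎

### A.4 HARDNESS OF SEARCH

**Proof of Theorem 3.6.** For every $\kappa>0$, approximating the maximum independent set of an $N$-vertex graph within a factor $N^{1-\kappa}$ is NP-hard [21].

Given an undirected graph $\Lambda$ on $\{1,\dots,N\}$ with $N\ge3$, create variables $Y,R,W_1,\dots,W_N$ with edges $Y\to W_i\leftarrow R$. For each edge $ij$ of $\Lambda$ with $i<j$, add a variable $m_{ij}$ and the edges
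$$S\to m_{ij}\to W_i,\qquad W_i\leftrightarrow W_j\leftrightarrow m_{ij}.$$
The number of observed variables satisfies $n\le N^2$.

In the model, all mechanisms ignore the latents. The variables $Y$ and $m_{ij}$ are fair bits, and $R$ is uniform on $\{1,\dots,N\}$. If $R=i$, the bit $W_i$ equals $Y$ with probability $0.99$. Otherwise it is a fair bit. No shift changes the law of $(Y,R,W_1,\dots,W_N)$.

Consider a surgery estimator $P(Y\mid do(X'),W')$, and let $J=\{i:W_i\in W'\}$. In this model the estimator depends only on $R$ and $W_J$. Its advantage is therefore at most $0.49|J|/N$.

We claim that $J$ is independent in $\Lambda$. Suppose that it contains an edge $ij$. Apply Lemma A.2 with a single term, with $A=\{Y,W_i,W_j\}$ and a small amplitude $\alpha>0$. The choices $F=\{W_i,W_j\}$ and $F=\{W_i,W_j,m_{ij}\}$ give the same observational distribution. In the first model the query equals $\pi_Y(1+\alpha\chi_A)$. In the second, setting the coefficient of $m_{ij}$ to zero is a shift that yields the distribution $\pi_V$, on which the estimator returns $\pi_Y$. This contradicts the fact that a surgery estimator is an invariant learner.

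Conversely, each of $Y,R,W_1,\dots,W_N$ is its own MACS. For a nonempty independent set $J$, the query
$$P(Y\mid do(M),R,W_J)\propto Q[\{Y\}]\prod_{i\in J}Q[\{W_i\}]$$
is therefore a surgery estimator, and its advantage is $0.49|J|/N$. Approximating the best advantage within $n^{1/2-\eta}$ thus yields an independent set within a factor $N^{1-2\eta}$ of the maximum.

With $X=M$ and all remaining features, $\hat Q_1=\prod_{v\in D}Q[\{v\}]$. This equals $Q[D]$ in our model, so $\hat f_1$ has accuracy $0.99$. If $\Lambda$ is complete, every surgery estimator has advantage at most $0.49/N\le0.49/\sqrt n$. ∎

### A.5 COMPLEXITY BOUNDS

The number of clusters of size $j$ containing a given vertex is at most the number of $j$-vertex rooted subtrees of the $\Delta$-ary tree, which is
$$\frac1j\binom{\Delta j}{j-1}\le(e\Delta)^{j-1}. \tag{7}$$

**Lemma A.4.** *If a model obeys a profile with $q=15\Delta\beta\le1$, then for every $v$ and all values of the variables,*
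$$\sum_{C\ni v,\ |C|\ge2}q^{-|C|}|K_C|\le1 .$$

*Proof.* We first write the mechanisms as $p_u(1+r_u)$ in such a way that $\zeta_C=\mathbb E\prod_{u\in C}r_u$ satisfies $|\zeta_C|\le\beta^{|C|}$.

If $\beta=\gamma$, use the distributions $p_u$ of Definition 2.7. Otherwise, let $p_u$ be the mechanism of $u$ with all latents set to $0$. Then $|r_u|\le4\gamma$, and $r_u=0$ unless some latent at $u$ is nonzero. Choosing one incident edge for each vertex of $C$ gives at least $|C|/2$ distinct edges. A union bound yields $|\zeta_C|\le(4\gamma\Delta\sqrt\delta)^{|C|}$, as required.

We work in the Banach algebra of power series in $(t_u)_{u\in V}$, normed by the sum of the absolute values of the coefficients. Define
$$\Psi_A=\mathbb E\prod_{u\in A}(1+t_ur_u/q).$$
We prove by induction on $|A|$ that $\Psi_A$ is invertible and that, for $v\in A$,
$$\big\|\Psi_A/\Psi_{A\setminus v}-1\big\|\le\frac1{\Delta+1}. \tag{8}$$

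Let $C^+$ consist of $C$ and its bidirected neighbors. Grouping monomials by the C-component that contains $v$ gives
$$\Psi_A=\Psi_{A\setminus v}+\sum_{\substack{C\subseteq A\text{ a cluster}\\ v\in C}}\frac{\zeta_C}{q^{|C|}}\Big(\prod_{u\in C}t_u\Big)\Psi_{A\setminus C^+}.$$
The ratio $\Psi_{A\setminus C^+}/\Psi_{A\setminus v}$ is a product of at most $|C^+|-1\le\Delta|C|$ inverses of ratios covered by the induction hypothesis. Each inverse has norm at most $1+1/\Delta$, so the product has norm at most $e^{|C|}$. By (7), the left side of (8) is at most
$$\sum_{j\ge1}(e\Delta)^{j-1}\Big(\frac e{15\Delta}\Big)^j=\frac1{e\Delta}\sum_{j\ge1}\Big(\frac{e^2}{15}\Big)^j\le\frac1{e\Delta}\le\frac1{\Delta+1}.$$
This proves (8), and invertibility of $\Psi_A$ follows.

The series $L=\log(\Psi_V/\Psi_{V\setminus v})$ therefore has norm at most $\log(1+1/\Delta)\le1$, and each of its monomials contains $t_v$. For $A\ni v$, evaluating $L$ at $q\mathbf 1_A$ gives $\log Q[A]-\log Q[A\setminus v]-\log p_v$.

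Let $C\ni v$ with $|C|\ge2$. By (2) and inclusion–exclusion, $K_C$ is the sum of the monomials of $L$ with support exactly $C$, evaluated at $q\mathbf 1$. These monomials have degree at least $|C|$, and different sets $C$ use different monomials. The claim follows from $\|L\|\le1$. ∎

We also use an elementary fact. If the logarithms of two positive functions differ by at most $a$ everywhere, then after summation over $Z$ and normalization over $Y$ they differ by at most $2a$. The resulting distributions are within total variation distance $2a$.

**Proof of Theorem 4.1.** By (7), the algorithm lists at most $n(e\Delta)^k$ clusters. Since $H(T_C)\subseteq C$, each contributes at most $2^k$ factors. Both counts are at most $n(6\Delta)^k\le6\Delta n^2/\varepsilon$. Invariance follows from Theorem 3.2.

By (4), $\log\hat Q-\log\hat Q_k$ is a sum of interactions of distinct clusters with more than $k$ vertices. The assumption on $\beta$ gives $q\le1/(6\Delta)$. By Lemma A.4, the sum has absolute value at most $nq^{k+1}\le\varepsilon/6$. The elementary fact above completes the proof. ∎

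**Proof of Theorem 4.2.** Since $Z=\emptyset$, every chain has one cluster, so $\rho=\gamma^h$. Theorem 3.4(b) gives the lower bound.

By (2) and (3), $\log Q[D]-\log\hat Q$ is the sum of $K_C$ over the unsafe clusters in $D$. Terms with $\bar C\cap Y=\emptyset$ cancel on normalization. Every other such cluster has at least $h$ vertices and meets $Y\cup Ch(Y)$. By Lemma A.4, their total is at most $|Y\cup Ch(Y)|(15\Delta\gamma)^h$ in absolute value. Normalization at most doubles this bound. ∎
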